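# AN EXACT CONDITION FOR REDUCING AVERAGE COST REGENERATIVE STOPPING PROBLEMS TO OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem of Brender and Breiman, in the semi-Markov form due to Miller, identifies the minimal average cost of a regenerative stopping problem with the zero of a parametric stopping value. We give a necessary and sufficient condition for this reduction, in terms of stopping problems with a random deadline. The model has countably many states, finite action sets, nonnegative costs and the usual regularity of transition times, and all randomized history-dependent policies are admitted. No recurrence or boundedness is assumed, and the zero is replaced by a point of sign change, which always exists. If the mean durations of the stop decision are bounded, the condition holds whenever stopping costs grow sublinearly along a subsequence, and no weaker growth bound suffices. A leasing model shows that the reduction can fail. It also shows that the reduction can hold when discounted and finite horizon approximations both give the wrong value.

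## I. Introduction

A system which starts afresh each time it is stopped invites optimization one cycle at a time. Let $C$ and $T$ be the cost and length of a cycle, and let $V(\lambda)$ be the infimum of $E[C]-\lambda E[T]$. This is the value of the $\lambda$-stopping problem. Brender [6] and Breiman [5] showed, for their models, that a zero $\lambda^*$ of $V$ is the minimal average cost, and that it is attained by repeating a rule which solves the $\lambda^*$-stopping problem. Miller [13, Theorem 2] extended this to semi-Markov problems with several continue actions. He requires the zero to exist. He also requires bounded or monotone stopping costs, bounds on continue costs, and uniformly fast entry into a closed set where continuing costs more than $\lambda^*$ per unit time.

Two assertions are involved. The first is that $\lambda^*$ is the least value of $E[C]/E[T]$. This is the principle of fractional programming (Dinkelbach [8]), which Aven and Bergman [1] developed for very general replacement times. The second is that no policy can beat the best ratio, even one which varies its rule, uses cycles of infinite mean length, or ceases to stop. Our subject is the second assertion.

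The results we know on this question are sufficient conditions. Berg [3] and Bergman [4] compare stationary and nonstationary policies in replacement models. The vanishing discount method (Sennott [16]; Feinberg, Kasyanov and Zadoianchuk [10]) needs bounds on relative discounted values. Avrachenkov, Piunovskiy and Zhang [2] apply it to a restart model under geometric ergodicity and a condition which makes restarting worthwhile. In impulse control, the verification theorem of Christensen and Sohr [7, Theorem 4.1] assumes a transversality inequality for every policy. Helmes, Stockbridge and Zhu [12, Definition 2.3] include such a condition in the definition of admissibility.

We determine exactly when the second assertion holds in Miller's model, with randomized history-dependent policies admitted. Section II introduces $\lambda$-stopping problems in which nothing is charged after a deadline. Section III proves that the reduction is valid if and only if, for each $\lambda<\lambda^*$, there are arbitrarily remote random deadlines for which these problems have nonnegative value from nearly all starting times (Theorem 1). Fixed deadlines characterize the stronger property of asymptotic optimality over long finite horizons (Theorem 2). We then derive a growth condition on the stopping costs and recover Miller's theorem.

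Section IV treats a leasing model. It shows that the growth condition is sharp and that neither fixed nor exponential deadlines are enough.

## II. Optimal Stopping with a Deadline

The data are those of [13, Section III]. The states are $0,1,2,\dots$. In state $i$ we choose from a finite set $A_i$ of continue actions, or we take the stop decision $s$. A decision $a$ produces an *outcome*, consisting of a nonnegative cost, a nonnegative duration and a next state. The law $Q_{ia}$ of the outcome depends only on $(i,a)$. The mean cost $c(i,a)$ and mean duration $\tau(i,a)$ are finite, and $P_{ij}(a)$ denotes the transition probability. Costs are charged at the time of the decision, and stopping leads to state $0$.

Call a decision *regular* if it is a continue decision or a stop in state $0$. We assume that for some $\delta,\epsilon>0$ every regular decision lasts longer than $\delta$ with probability at least $\epsilon$. There are no other standing assumptions.

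A *rule* $\sigma$ governs one cycle. It starts in state $0$ at time $0$ and chooses decisions up to and including the first stop, using past decisions, past outcomes and randomization. It need not stop. Let $S_k$, $\gamma_k$ and $\theta_k$ be the time, cost and duration of decision $k$. Put $C=\sum\gamma_k$ and $T=\sum\theta_k$. Let $N(t)$ be the number of decisions with $S_k<t$, and set
$$C_\sigma(t)=E\sum_k\gamma_k1\{S_k<t\},\qquad m_\sigma(t)=E\min(T,t).$$

**Lemma 1.** There is a constant $K$ such that, for every rule and every $t\ge\delta$, we have $m_\sigma(t)\ge\epsilon\delta$ and $E[N(t)]\le Km_\sigma(t)$.

*Proof.* The first decision is regular, which gives the first inequality. The sum of $\min(\theta_k,\delta)$ over regular decisions made before $t$ is at most $\min(T,t)+\delta$. Each term has conditional mean at least $\epsilon\delta$. At least half of the decisions made before $t$ are regular, so
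$$E[N(t)]\le \frac{2(m_\sigma(t)+\delta)}{\epsilon\delta}.$$
Now use $\delta\le m_\sigma(t)/\epsilon$. Q.E.D.

In particular, $T=\infty$ almost surely on the event that the rule never stops. A rule is *proper* if $E[C]$ and $E[T]$ are finite. Stopping at once is proper. Define
$$V(\lambda)=\inf_{\sigma\text{ proper}}\big(E[C]-\lambda E[T]\big),\qquad \lambda^*=\inf_{\sigma\text{ proper}}\frac{E[C]}{E[T]}. \tag{1}$$
Then $V(\lambda)\ge0$ exactly when $\lambda\le\lambda^*$. Since $E[T]\ge\epsilon\delta$, a zero of $V$ must equal $\lambda^*$. There may be no zero [13, Example 1].

A *deadline* is a positive random variable $H$ of finite mean, independent of the system and unknown to the decision maker. Write $\phi(t)=P(H>t)$. If a cycle begins at time $u\ge0$ and follows $\sigma$, its expected cost and expected time before the deadline are
$$f_\sigma(u)=E\sum_k\gamma_k\,\phi(u+S_k),\qquad g_\sigma(u)=E\int_u^{u+T}\phi(t)\,dt .$$
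For $\lambda\ge0$, the $\lambda$-stopping problem with deadline $H$ and starting time $u$ has value
$$V_H(u,\lambda)=\inf_\sigma\,[f_\sigma(u)-\lambda g_\sigma(u)], \tag{2}$$
where the infimum is over all rules.

Both $f_\sigma$ and $g_\sigma$ are nonincreasing, and $g_\sigma$ has Lipschitz constant $1$. Hence $V_H(u,\lambda)-\lambda u$ is nonincreasing in $u$, and
$$D=\{u\ge0: V_H(u,\lambda)\ge0\}$$
is a Borel set. Put
$$q_H(\lambda)=\frac1{E[H]}\int_D\phi(u)\,du,\qquad q(\lambda)=\lim_{b\to\infty}\ \sup_{H\ge b}q_H(\lambda). \tag{3}$$
Thus $q_H(\lambda)$ is the share of the expected time before the deadline at which the stopping problem has nonnegative value.

**The Deadline Condition.** $q(\lambda)=1$ for every $\lambda$ with $0\le\lambda<\lambda^*$.

This is related to the stability of a stopping problem ([5], [13, Lemma 5]). In the stability condition the stopping cost is paid at the end of the horizon, whereas in (2) it is waived.

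For a fixed deadline the relevant quantity is
$$\lambda_t=\inf_\sigma\frac{C_\sigma(t)}{m_\sigma(t)},\qquad t>0, \tag{4}$$
again over all rules. If $H\equiv t$ and $u<t$, then $u\in D$ exactly when $\lambda_{t-u}\ge\lambda$. Since $C_\sigma(t)$ is nondecreasing and $m_\sigma(t)/t$ is nonincreasing, $t\lambda_t$ is nondecreasing. Using proper rules in (4) shows that $\limsup_{t\to\infty}\lambda_t\le\lambda^*$.

The next lemma says that a cycle pays at rate at least $\lambda$ for the time it spends in $D$, even if it begins outside $D$.

**Lemma 2.** For every rule $\sigma$ and every $u\ge0$,
$$f_\sigma(u)\ge\lambda E\int_u^{u+T}1_D(t)\phi(t)\,dt .$$

*Proof.* We may suppose that $D\cap[u,\infty)$ is nonempty. Let $u'$ be its infimum, and take points $u_n\to u'$ in this set. Then
$$f_\sigma(u)\ge f_\sigma(u_n)\ge\lambda g_\sigma(u_n)\to\lambda g_\sigma(u').$$
Finally, $D\cap[u,u+T)\subset[u',u'+T)$. Q.E.D.

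A semi-Markov process cannot be made to regenerate at a prescribed time. We therefore need to know that a short delay in starting a rule usually does little harm.

**Lemma 3.** Let $L>0$ and $0<\eta<1$. Call $u$ *flat* if $\phi(u+4L/\eta)\ge(1-\eta)\phi(u)$.

(a) The integral of $\phi$ over the points which are not flat is at most $4L/\eta^2$.

(b) If $u$ is flat and $0\le x\le2L$, then $g_\sigma(u+x)\ge(1-\eta)g_\sigma(u)$ for every rule $\sigma$.

*Proof.* Put $R=2L/\eta$. At a point which is not flat, $\eta\phi(u)<\phi(u)-\phi(u+2R)$. The right side is nonnegative everywhere, and its integral over $[0,\infty)$ is at most $2R$. This proves (a).

For (b), put $J_x(y)=\int_0^y\phi(u+x+z)\,dz$. If $y\le R$, then
$$J_x(y)\ge(1-\eta)y\phi(u)\ge(1-\eta)J_0(y).$$
If $R<y\le\infty$, then $J_x(y)\ge(1-\eta)R\phi(u)$, and hence
$$J_0(y)-J_x(y)\le x\phi(u)\le\eta R\phi(u)\le\frac{\eta}{1-\eta}J_x(y).$$
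In both cases $J_x(y)\ge(1-\eta)J_0(y)$. Set $y=T$ and take expectations. Q.E.D.

## III. Regenerative Stopping Problems

Now let the process go on from state $0$ after each stop. A *policy* $\pi$ may randomize and may use the entire history. Let $w_\pi(t)$ be the expected cost charged before time $t$, starting from state $0$, and define
$$X_\pi=\limsup_{t\to\infty}\frac{w_\pi(t)}t,\qquad X^*=\inf_\pi X_\pi,\qquad v(H)=\inf_\pi E[w_\pi(H)].$$
Including the cost charged at time $t$ itself would not change $X_\pi$. For $H\equiv t$, the quantity $v(t)$ is the finite horizon value.

Let $0=U_0\le U_1\le\cdots$ be the times at which cycles begin. Each cycle begins with a regular decision. The counting argument of Lemma 1 therefore shows that, under any policy, the expected number of cycles beginning in an interval of length $1$ is at most
$$\beta=\frac{1+\delta}{\epsilon\delta}.$$
Thus the cycles almost surely partition $[0,\infty)$. Given the history at the start of cycle $n$, the policy acts in that cycle as some rule $\sigma(n)$. Summing over the cycles which occur gives
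$$E[w_\pi(H)]=E\sum_n f_{\sigma(n)}(U_n),\qquad E[H]=E\sum_n g_{\sigma(n)}(U_n). \tag{5}$$

We first construct the policy which the $\lambda$-stopping problems suggest.

**Lemma 4.** Let $\sigma_1,\sigma_2,\dots$ be proper rules whose ratios $\rho_k=E[C_k]/E[T_k]$ tend to $\lambda^*$. There are times $0=t_1<t_2<\cdots$, tending to infinity, such that the policy $\pi^*$ which uses $\sigma_k$ in cycles beginning in $[t_k,t_{k+1})$ satisfies $w_{\pi^*}(t)/t\to\lambda^*$.

*Proof.* Put
$$e_k(t)=\beta\sum_{j=0}^{\lfloor t\rfloor}\Big(E(T_k-j)^++E[C_k]-C_{\sigma_k}(j)\Big).$$
The summands tend to zero, so $e_k(t)=o(t)$. For $k\ge2$ choose $t_k\ge t_{k-1}+1$ such that $e_1(t)+\dots+e_k(t)\le t/k$ for all $t\ge t_k$.

Let $t_k\le t<t_{k+1}$ with $k\ge2$. Group the cycles begun before $t$ according to the interval $[t-j-1,t-j)$ in which they begin. The expected time and the expected cost of these cycles which fall at or after $t$ are each at most $t/k$. Hence these cycles have total expected length $t+o(t)$ and total expected cost $w_{\pi^*}(t)+o(t)$.

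Fix $l$. The cycles begun before $t_l$ have finite total expected cost and length. For each later cycle, the ratio of conditional expected cost to conditional expected length lies between $\lambda^*$ and $\sup_{k\ge l}\rho_k$. So all limit points of $w_{\pi^*}(t)/t$ lie between these numbers. Let $l\to\infty$. Q.E.D.

If $V(\lambda^*)=0$ and a proper rule attains this value, we take every $\sigma_k$ to be that rule. Then $\pi^*$ is the policy of Brender, Breiman and Miller.

The next lemma is the main estimate. Its error term is uniform over the distribution of the deadline.

**Lemma 5.** Let $0\le\lambda<\lambda^*$ and $\zeta>0$. There is a number $b$ such that every deadline with $E[H]\ge b$ satisfies
$$\lambda q_H(\lambda)\le\frac{v(H)}{E[H]}\le\lambda^*-(\lambda^*-\lambda)\big(1-q_H(\lambda)\big)+\zeta. \tag{6}$$

*Proof.* Apply Lemma 2 to each cycle in (5). This gives $E[w_\pi(H)]\ge\lambda\int_D\phi$ for every policy, which is the left inequality.

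For the right inequality, fix $0<\eta<1$. Choose a proper rule $\sigma_0$, with cost $C_0$ and length $T_0$, such that $\rho=E[C_0]/E[T_0]\le\lambda^*+\eta$. The function
$$r(y)=\beta\sum_{j\ge0}P(T_0>y+j)$$
is finite and decreases to zero. Choose $L>0$ with $\int_0^Lr(y)\,dy\le\eta L$. Neither $\sigma_0$ nor $L$ depends on $H$.

Let $I_k=[kL,(k+1)L)$ for $k\ge0$, and let $B$ be the set of flat points outside $D$. Whenever $I_k$ meets $B$, choose a point $u_k\in I_k\cap B$ and a rule $\sigma^k$ with $f_{\sigma^k}(u_k)<\lambda g_{\sigma^k}(u_k)$, and *mark* the next interval $I_{k+1}$. By Lemma 3(b),
$$f_{\sigma^k}(u)\le f_{\sigma^k}(u_k)\le\frac{\lambda}{1-\eta}\,g_{\sigma^k}(u),\qquad u\in I_{k+1}. \tag{7}$$
Let $\pi$ use $\sigma^k$ in each cycle which begins in a marked interval $I_{k+1}$, and call such cycles *special*. The other cycles are *ordinary* and use $\sigma_0$. Let $Y$ be the contribution of special cycles to the second sum in (5).

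We first bound $Y$ from below. The marked intervals contain $B+L$. By Lemma 3(a), the integral of $\phi$ over them is at least
$$\int_B\phi(u+L)\,du\ge\int_B\phi-L\ge(1-q_H(\lambda))E[H]-4L/\eta^2-L .$$
A time $kL+y$ in a marked interval $I_k$ belongs to a special cycle unless it belongs to an ordinary cycle begun before $kL$. Grouping the starting times into unit intervals shows that the latter event has probability at most $r(y)$. The expected part of the integral lost in this way is at most $\sum_{k\ge1}\phi(kL)\eta L\le\eta E[H]$. Therefore
$$Y\ge(1-q_H(\lambda)-\eta)E[H]-4L/\eta^2-L. \tag{8}$$

Next consider an ordinary cycle begun at $u\in[j,j+1)$, where $j$ is an integer. Since $f_{\sigma_0}(u)\le\rho E[T_0]\phi(u)$,
$$f_{\sigma_0}(u)-\rho g_{\sigma_0}(u)\le\rho E\big[T_0\big(\phi(j)-\phi(j+1+T_0)\big)\big].$$
The sum over $j\ge0$ of $\phi(j)-\phi(j+1+T_0)$ is at most $T_0+2$ by telescoping. It is also at most $\sum_j\phi(j)\le E[H]+1$. Together with (5) and (7), this yields
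$$E[w_\pi(H)]\le\frac{\lambda Y}{1-\eta}+\rho\,(E[H]-Y)+\rho\beta\, E\big[T_0\min(T_0+2,E[H]+1)\big].$$
The last term depends on $H$ only through $E[H]$, and it is $o(E[H])$ by dominated convergence. Using $0\le Y\le E[H]$ and (8), we obtain
$$\frac{v(H)}{E[H]}\le\lambda^*-(\lambda^*-\lambda)(1-q_H(\lambda)-\eta)+\eta+\frac{\lambda\eta}{1-\eta}+o(1),$$
uniformly in $H$ as $E[H]\to\infty$. Choose $\eta$ small and then $b$ large. Q.E.D.

It remains to connect deadlines with the average cost. Values under general weightings of time have been studied by Renault [14]. The proof below uses standard tools: compactness of the policy space (compare Schäl [15]), the sequence form of a policy (von Stengel [17]), and a minimax argument of the kind given by Fan [9].

**Lemma 6.** $\displaystyle X^*=\lim_{b\to\infty}\ \sup_{H\ge b}\frac{v(H)}{E[H]}$.

*Proof.* If $X_\pi<y$, then $w_\pi(t)\le yt$ for all $t$ beyond some $b$, so $v(H)\le yE[H]$ whenever $H\ge b$. Hence the limit is at most $X^*$.

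For the converse, consider histories $h=(a_0,o_0,\dots,o_{n-1},a_n)$ of decisions and outcomes which end with a decision. They determine the states $i_0,\dots,i_n$ and the time $S_n$ of the last decision. Let $\nu_n$ be the measure on these histories formed from counting measure on the available decisions and the laws $Q_{i_ka_k}$ on the outcomes. There are countably many sequences of states and decisions, and each has $\nu_n$-measure at most $1$.

For a given policy, let $x_n(h)\in[0,1]$ be the product of the probabilities it assigns to $a_0,\dots,a_n$ along $h$. Then
$$\sum_ax_0(a)=1,\qquad\sum_ax_{n+1}(h,o,a)=x_n(h)\quad\text{a.e.} \tag{9}$$
Conversely, any $[0,1]$-valued solution $x=(x_n)$ of (9) comes from a policy, obtained by taking successive quotients and choosing arbitrarily where they are undefined. The sums in (9) are finite. Hence the solutions form a convex set $\mathcal X$ which is closed, and therefore compact, in the product of the weak* topologies of the spaces $L^\infty(\nu_n)$. Moreover,
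$$w_x(t)=\sum_n\int1\{S_n<t\}\,c(i_n,a_n)\,x_n\,d\nu_n .$$
Splitting the integrals by sequences of states and decisions writes $w_x(t)/t$ as a countable sum of continuous linear functionals which are nonnegative on $\mathcal X$.

Fix $y<X^*$ and $b>0$. For each $x\in\mathcal X$ there is a $t\ge b$ for which some finite partial sum exceeds $y$ at $x$. By compactness, there are finitely many such partial sums $\ell_1,\dots,\ell_d$, belonging to times $z_1,\dots,z_d\ge b$, with $\max_j\ell_j>y$ throughout $\mathcal X$.

The compact convex set $\{(\ell_1(x),\dots,\ell_d(x)):x\in\mathcal X\}$ is thus disjoint from $(-\infty,y]^d$. A separating hyperplane gives a probability vector $(p_j)$ with
$$\sum_jp_j\frac{w_x(z_j)}{z_j}\ge\sum_jp_j\ell_j(x)\ge y\qquad\text{for all }x\in\mathcal X .$$
Let $H$ place mass proportional to $p_j/z_j$ at $z_j$. Then $H\ge b$ and $v(H)\ge yE[H]$. Q.E.D.

We can now say exactly when the theorem of Brender and Breiman holds.

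**Theorem 1.** For every $\lambda$ with $0\le\lambda<\lambda^*$,
$$\lambda q(\lambda)\le X^*\le\lambda^*-(\lambda^*-\lambda)(1-q(\lambda)). \tag{10}$$
Furthermore, the following are equivalent.

(a) $X^*=\lambda^*$.

(b) The policy $\pi^*$ is optimal for the regenerative stopping problem.

(c) The deadline condition holds.

*Proof.* Both bounds in (6) are nondecreasing affine functions of $q_H(\lambda)$. Take the supremum over $H\ge b$, let $b\to\infty$, and use Lemma 6. Since $\zeta$ is arbitrary, (10) follows.

Lemma 4 gives $X^*\le X_{\pi^*}=\lambda^*$, so (a) and (b) are equivalent. If $\lambda^*=0$, all three statements hold. Suppose $\lambda^*>0$. Under (c), the left side of (10) gives $X^*\ge\lambda$ for every $\lambda<\lambda^*$, and (a) follows. If (c) fails, the right side of (10) gives $X^*<\lambda^*$. Q.E.D.

One may ask for more, namely that $w_{\pi^*}(t)-v(t)=o(t)$. This is strong average optimality, a criterion studied by Flynn [11]. It is decided by the numbers (4).

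**Theorem 2.** Let $\underline\lambda=\liminf_{t\to\infty}\lambda_t$. Then
$$\underline\lambda\le\liminf_{t\to\infty}\frac{v(t)}t\le\lambda^*-\Big(\sqrt{\lambda^*}-\sqrt{\underline\lambda}\Big)^2. \tag{11}$$
Consequently $\pi^*$ is strongly average optimal if and only if $\lambda_t\to\lambda^*$. In that case $\liminf w_\pi(t)/t\ge\lambda^*$ for every policy $\pi$.

*Proof.* Use (6) with $H\equiv t$. If $0\le\lambda<\underline\lambda$, then $q_H(\lambda)\to1$. This proves the left inequality, which is trivial when $\underline\lambda=0$.

If $\underline\lambda=\lambda^*$, the right inequality follows from Lemma 4. Otherwise take $\underline\lambda<\lambda<\lambda^*$. For $u\in D$ with $u<t$,
$$\lambda(t-u)\le(t-u)\lambda_{t-u}\le t\lambda_t .$$
Hence $q_H(\lambda)\le\lambda_t/\lambda$, and (6) gives
$$\liminf v(t)/t\le\lambda^*-(\lambda^*-\lambda)(1-\underline\lambda/\lambda).$$
Take $\lambda=(\lambda^*\underline\lambda)^{1/2}$, or let $\lambda\downarrow0$ if $\underline\lambda=0$. The remaining assertions follow from (11), Lemma 4, the inequality $v(t)\le w_\pi(t)$, and $\limsup\lambda_t\le\lambda^*$. Q.E.D.

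Two propositions help in checking these conditions. The first places no restriction on the transition probabilities or the continue costs. Let $\kappa(n)$ be the supremum of $c(j,s)$ over the states $j$ which can be reached from $0$ by at most $n$ continue decisions.

**Proposition 1.** Suppose that $\sup_j\tau(j,s)<\infty$. If $\liminf\kappa(n)/n=0$, then the deadline condition holds. If $\kappa(n)/n\to0$, then $\lambda_t\to\lambda^*$.

*Proof.* Fix $t\ge\delta$, an integer $n\ge1$ with $\kappa(n)<\infty$, a rule $\sigma$, and a finite set $F$ of states. Let $\sigma'$ follow $\sigma$, except that it is forced to stop at the first decision epoch at which the time is at least $t$, or $n$ continue decisions have been made, or the state is outside $F$. Then $\sigma'$ is proper.

Let $p_F$ be the probability of a forced stop before time $t$. By Lemma 1, as $F$ increases to the whole state space,
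$$\limsup p_F\le P(N(t)>n)\le Km_\sigma(t)/n .$$
A forced stop at or after $t$ has probability at most $P(T\ge t)\le m_\sigma(t)/t$. Also $T'\ge\min(T,t)$ unless a stop is forced before $t$. Thus
$$\lambda^*\big(m_\sigma(t)-tp_F\big)\le\lambda^*E[T']\le E[C']\le C_\sigma(t)+\kappa(n)\big(m_\sigma(t)/t+p_F\big).$$
Let $F$ increase, divide by $m_\sigma(t)$, and take the infimum over $\sigma$. We get
$$\lambda_t\ge\lambda^*\Big(1-\frac{Kt}n\Big)-\kappa(n)\Big(\frac1t+\frac Kn\Big). \tag{12}$$

Given $0\le\lambda<\lambda^*$, take $0<\eta<1$ with $\lambda^*(1-K\eta)>\lambda$. For large $n$ with $\kappa(n)/n$ small enough, (12) gives $\lambda_t\ge\lambda$ throughout $[\eta^2n,\eta n]$. The deadline $H\equiv\eta n$ then has $q_H(\lambda)\ge1-\eta$. Letting $\eta\downarrow0$ proves the first assertion. For the second, put $n=\lceil t/\eta\rceil$ in (12), let $t\to\infty$, and then let $\eta\downarrow0$. Q.E.D.

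The second proposition is the usual verification argument, applied to a single cycle.

**Proposition 2.** Let $\lambda\ge0$. Suppose that $h$ is a bounded function on the states, that $h(0)\ge0$, and that for all $i$ and all $a\in A_i$,
$$h(i)\le c(i,s)-\lambda\tau(i,s),\qquad h(i)\le c(i,a)-\lambda\tau(i,a)+\sum_jP_{ij}(a)h(j). \tag{13}$$
Then $\lambda_t\ge\lambda-(\sup h)/t$.

*Proof.* Take a rule with $C_\sigma(t)<\infty$, and give $h$ the value $0$ after the stop. Sum (13) over the decisions made before $t$. Their number has finite mean and $h$ is bounded, so the terms in $h$ telescope in expectation. The durations of these decisions add up to at least $\min(T,t)$. If none of them is a stop, then $T\ge t$. Hence
$$h(0)+\lambda m_\sigma(t)\le C_\sigma(t)+(\sup h)P(T\ge t).$$
Now use $P(T\ge t)\le m_\sigma(t)/t$. Q.E.D.

**Comments.** Miller's theorem follows from Proposition 2 and Theorem 2. He takes a $\lambda$ for which the optimal return $G$ of the $\lambda$-stopping problem has $G(0)=0$. His assumptions provide a closed set $S$ on which $c(i,a)-\lambda\tau(i,a)$ is positive for continue actions. They also provide a constant $M\ge0$ such that $k(i)=c(i,s)-\lambda\tau(i,s)$ satisfies one of two conditions:

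(i) $|k|\le M$.

(ii) $k\ge-M$, $k$ is nondecreasing along continue transitions, and $k\le M$ on $S^c$ and on the immediate successors of $S^c$.

Under his assumptions $G$ is bounded below and satisfies (13), and in case (ii) $G=k$ on $S$ [13, Lemmas 2 and 3 and the proof of Lemma 4].

Take $h=\min(G,M)$. In case (i), $h=G$. In case (ii), $h=G$ on $S^c$ and its successors, and $h$ is nondecreasing along continue transitions in $S$. So (13) holds in both cases. Miller's proof uses an optimal rule of finite mean length, and such a rule is proper with ratio $\lambda$. Thus
$$\lambda^*\le\lambda\le\liminf\lambda_t\le\limsup\lambda_t\le\lambda^*,$$
and his policy is even strongly average optimal.

The Abelian inequality behind the vanishing discount method corresponds to exponential deadlines. For $\alpha>0$ let
$$\mu_\alpha=\inf_\sigma\frac{E\sum_ke^{-\alpha S_k}\gamma_k}{E\int_0^Te^{-\alpha t}\,dt}.$$
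If $H-b$ is exponential with rate $\alpha$ and $\mu_\alpha\ge\lambda$, then $D\supset[b,\infty)$ and $q_H(\lambda)\ge1/(1+\alpha b)$. Hence $\limsup_{\alpha\downarrow0}\mu_\alpha\ge\lambda^*$ implies the deadline condition.

For computation, $\lambda^*$ can be located by bisection on the sign of $V$, whether or not $V$ has a zero. Under the deadline condition, repeating any proper rule with $E[C]-\lambda E[T]<0$ is within $\lambda-\lambda^*$ of optimal. Proposition 1 covers, for example, the inspection model of [13, Section V] in its original period-by-period form, including the cases excluded there in which it is best never to repair. We do not assert that a stationary optimal policy always exists.

## IV. A Leasing Model

A firm pays $1$ per period while it examines a sequence of leases. Lease $n$ provides up to $2^n$ periods of service, with payment deferred to the end at the price $n^p$ per period used. Here $p\ge0$ is fixed, and every decision takes one period.

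There are offer states $n=1,2,\dots$, with offer $1$ playing the role of state $0$. There are also lease states $(n,j)$ for $0\le j\le2^n$. The decisions are as follows.

- In offer state $n$ the firm may stop, decline and move to $n+1$, or accept and move to $(n,0)$. Each choice costs $1$.
- In state $(n,j)$ stopping costs $1+jn^p$.
- If $j<2^n$, continuing costs nothing and leads to $(n,j+1)$.
- In state $(n,2^n)$ continuing costs as much as stopping and leaves the state unchanged.

Every completed cycle has $C\ge T$, with equality if the firm stops at once. Therefore $\lambda^*=1$, $V(1)=0$, and stopping at once solves the $1$-stopping problem. This remains true if rules which never stop are admitted, since on every path the partial sums of $\gamma_k-1$ have a nonnegative, possibly infinite, limit. The stopping cost is nondecreasing along continue transitions.

**Proposition 3.**

(a) For every $p\ge0$, we have $v(t)/t\to0$ and $\lambda_t\to0$ as $t\to\infty$, and $\mu_\alpha\to0$ as $\alpha\downarrow0$.

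(b) If $0\le p\le1$, then $X^*=0$.

(c) If $p>1$, then $X^*=1$.

*Proof.* (a) Accept offer $n$, use the whole lease, and stop. With $n=\lceil\log_2t\rceil$, the cycle outlasts $t$ and costs at most $n$ before $t$. With $2^n$ of order $\alpha^{-2}$, its discounted cost is $O(\log(1/\alpha))$ and its discounted length is asymptotic to $1/\alpha$.

(b) Fix $0<\eta<1$. Let $\sigma$ accept offer $n$ with probability $\eta/n$, use the whole lease, and stop. If $Z$ is the accepted offer, then
$$r_n=P(Z\ge n)=\prod_{l<n}(1-\eta/l)$$
is of exact order $n^{-\eta}$. For $t\ge2$ and $k=\lfloor\log_2t\rfloor$,
$$m_\sigma(t)\ge t\,r_{k+1},\qquad m_\sigma(t)\ge E\big[2^{\min(Z,k)}\big]\ge\sum_{n\le k}r_n2^{n-1}.$$
A lease is paid for before $t$ only if $Z\le k$. Since $n^p\le n$,
$$C_\sigma(t)\le E\min(Z,t+1)+1+\sum_{n\le k}r_n\frac\eta n\,2^nn^p\le O(t^{1-\eta})+2\eta\, m_\sigma(t).$$
As $t\,r_{k+1}$ has order $t(\log t)^{-\eta}$, there is a $t_0$ with $C_\sigma(t)\le3\eta\, m_\sigma(t)$ for $t\ge t_0$.

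Let $\pi$ repeat $\sigma$. At most $t_0+1$ cycles begin in $[t-t_0,t)$, so (5) with $H\equiv t$ gives
$$w_\pi(t)\le3\eta t+(t_0+1)C_\sigma(t_0).$$
Thus $X_\pi\le3\eta$, and $\eta$ is arbitrary.

(c) We verify the deadline condition. Put $\psi(t)=t(\log_2t)^p$ and $\Gamma(z)=z(1+\log_2z)^p$. Then $\psi(zy)\le\Gamma(z)\psi(y)$ for $y\ge2$ and $z\ge1$. For $b\ge2$ define a deadline $H\ge b$ by
$$\phi(t)=\psi(b)/\psi(t),\qquad t\ge b.$$
Since $p>1$,
$$E[H]=b+\psi(b)\int_b^\infty\frac{dt}{\psi(t)}=o(\psi(b)).$$
Given $0<\lambda<1$, choose $\zeta>0$ with $\Gamma(1+\zeta)\le1/\lambda$. Take any $b\ge\max(2,2/\zeta)$ so large that $E[H]\le\psi(b)/\Gamma(1+1/\zeta)$. We claim that
$$\lambda\int_x^{x+j}\phi(t)\,dt\le jn^p\,\phi(x+j)\qquad(x\ge0,\ n\ge1,\ 1\le j\le2^n). \tag{14}$$

Let $y=\max(x,b)$, so that $\phi(x)=\phi(y)$. If $j\le\zeta y$, then
$$\phi(x+j)\ge\phi((1+\zeta)y)\ge\lambda\phi(x),$$
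and (14) follows. If $j>\zeta y$, then $j\ge2$, and $(1+1/\zeta)j$ exceeds both $x+j$ and $b$. Since $jn^p\ge\psi(j)$,
$$jn^p\phi(x+j)\ge\frac{\psi(j)\psi(b)}{\psi((1+1/\zeta)j)}\ge\frac{\psi(b)}{\Gamma(1+1/\zeta)}\ge E[H].$$
This again gives (14).

Now follow any path of a cycle begun at any time $u$. Its free periods, if there are any, form an interval $[x,x+j)$, and the decision at time $x+j$ costs $1+jn^p$. By (14), the charge $jn^p$ pays for the free periods at rate $\lambda$ after weighting by $\phi$. Every other period $[z,z+1)$ carries a further charge of at least $1$, and $\phi(z)\ge\int_z^{z+1}\phi$. Hence $f_\sigma(u)\ge\lambda g_\sigma(u)$ for all $\sigma$ and $u$. Thus $q_H(\lambda)=1$ for arbitrarily large $b$, and Theorem 1 applies. Q.E.D.

When $p=0$ we have $\kappa(n)\le n+1$. Let $\bar\kappa(n)$ be any positive sequence with $\liminf\bar\kappa(n)/n>0$. Multiplying all costs by a small positive constant gives a model with $\kappa\le\bar\kappa$ in which $V$ has an attained zero, and yet $X^*=0<\lambda^*$. So the condition $\liminf\kappa(n)/n=0$ of Proposition 1 cannot be replaced by any weaker growth bound.

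This failure does not depend on admitting randomized policies. If the lottery in (b), with a fixed $\eta<1/3$, is supplied as an additional continue action, a nonrandomized stationary policy beats $\lambda^*$.

When $p>1$, the theorem of Brender and Breiman gives the correct value $1$, although the finite horizon and discounted approximations both tend to $0$. By (a), neither fixed deadlines nor shifted exponential deadlines with vanishing rate can verify the deadline condition. The heavy-tailed deadlines of (c) do.

## REFERENCES

1. Aven, T., and B. Bergman, "Optimal Replacement Times: A General Set-up," *J. of Applied Probability*, 23, pp. 432–442, 1986.
2. Avrachenkov, K., A. Piunovskiy, and Y. Zhang, "Threshold Structure of Optimal Policies in Restart POMDPs," arXiv:2608.10936, 2026.
3. Berg, M., "A Proof of Optimality for Age Replacement Policies," *J. of Applied Probability*, 13, pp. 751–759, 1976.
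4. Bergman, B., "On the Optimality of Stationary Replacement Strategies," *J. of Applied Probability*, 17, pp. 178–186, 1980.
5. Breiman, L., "Stopping-Rule Problems," Chapter 10 of *Applied Combinatorial Mathematics*, E. Beckenbach, ed., Wiley, New York, 1964.
6. Brender, D., "A Surveillance Model for Recurrent Events," IBM Watson Research Center Report, 1963.
7. Christensen, S., and T. Sohr, "A Solution Technique for Lévy Driven Long Term Average Impulse Control Problems," arXiv:1909.10182, 2020.
8. Dinkelbach, W., "On Nonlinear Fractional Programming," *Management Science*, 13, pp. 492–498, 1967.
9. Fan, K., "Minimax Theorems," *Proc. National Academy of Sciences*, 39, pp. 42–47, 1953.
10. Feinberg, E., P. Kasyanov, and N. Zadoianchuk, "Average Cost Markov Decision Processes with Weakly Continuous Transition Probabilities," *Mathematics of Operations Research*, 37, pp. 591–607, 2012.
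11. Flynn, J., "On Optimality Criteria for Dynamic Programs with Long Finite Horizons," *J. of Mathematical Analysis and Applications*, 76, pp. 202–208, 1980.
12. Helmes, K., R. Stockbridge, and C. Zhu, "Long-Term Average Impulse and Singular Control of a Growth Model with Two Revenue Sources," arXiv:2601.09646, 2026.
13. Miller, B., "Countable State Average Cost Regenerative Stopping Problems," Western Management Science Institute, UCLA, Working Paper No. 288, 1979.
14. Renault, J., "General Limit Value in Dynamic Programming," arXiv:1301.0451, 2013.
15. Schäl, M., "On Dynamic Programming: Compactness of the Space of Policies," *Stochastic Processes and their Applications*, 3, pp. 345–364, 1975.
16. Sennott, L., "Average Cost Semi-Markov Decision Processes and the Control of Queueing Systems," *Probability in the Engineering and Informational Sciences*, 3, pp. 247–272, 1989.
17. von Stengel, B., "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, 14, pp. 220–246, 1996.
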